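\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\op}{\mathrm{op}}
\newcommand{\hK}{\widehat K}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title[A Short Proof of Product-Scale Decorrelation]
{A Short Proof of Product-Scale Decorrelation for Nested Complex Wishart Extremes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\Lambda_j$ be the largest squared singular value of the $M_j\times j$ corner of an infinite standard complex Gaussian array, where $M_j$ is nondecreasing and $M_j/j\to\gamma\in(0,\infty)$. We give a short proof of Yang's decorrelation theorem for the logarithmic soft-edge tails of $\Lambda_j$, including its kernel formula, operator bounds and wall estimate. For two levels in $[N,2N]$ at distance at least $N^{2/3+\epsilon}$, with $0<\epsilon<1/3$ fixed, the joint probability of two upper-tail events, or of two lower-tail events, equals the product of the marginals up to a relative error of at most $N^{-2\epsilon+o(1)}$. The kernel comes from one conditional-expectation identity, valid in every orientation. A Chernoff bound and Cauchy's theorem replace the Airy asymptotics, and log-concavity gives the wall estimate. As in Yang's proof, the one-level tail exponents are quoted from Baslingker, Basu, Bhattacharjee and Krishnapur. All other inputs are classical.
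\end{abstract}

\maketitle

\section{Introduction and main results}

To count the rare excursions of the largest eigenvalue along a nested family of matrices, one needs two-level probabilities with an error smaller than the product of two small marginals. Yang \cite[Theorem~1.1]{Yang} obtained such a bound for complex Wishart matrices, and used it in \cite{YangLFL} to prove a law of fractional logarithm. The proof constructs the determinantal process along a whole growth path and then compares it with the Airy kernel on growing windows. We show that the entire theorem can be proved without either step.

\subsection*{The model and the question}
Take independent circular complex Gaussians $(\xi_{ik})_{i,k\geq1}$ with mean zero and $\E\abs{\xi_{ik}}^2=1$. Write $X^{(j)}$ for the $M_j\times j$ northwest corner of this array, and set
\[
\Lambda_j=\lambda_{\max}\bigl(X^{(j)}(X^{(j)})^*\bigr),\qquad
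p_j=\min(M_j,j),\qquad q_j=\max(M_j,j).
\]
We call $(p_j,q_j)$ the \emph{sorted dimensions} of $X^{(j)}$. The soft-edge center and scale are
\[
\mu(r,s)=(\sqrt r+\sqrt s)^2,\qquad
\sigma(r,s)=(\sqrt r+\sqrt s)(r^{-1/2}+s^{-1/2})^{1/3}.
\]
They give the two normalizations used in \cite{Yang}:
\[
\overline\chi_j=\frac{\Lambda_j-\mu(p_j+\frac12,q_j+\frac12)}{\sigma(p_j+\frac12,q_j+\frac12)},
\qquad
\chi_j^{\mathrm{proj}}=\frac{\Lambda_j-\mu(p_j,q_j)}{\sigma(p_j,q_j)}.
\]
The question is how nearly tail events at two levels $n<m$ factorize. Between these levels both sides of the rectangle may grow, and the shorter side may become the longer one.

\subsection*{Probability scale and correlation length}
For $j$ of order $N$, the normalized eigenvalue lies above $a(\log j)^{2/3}$ with probability about $N^{-\kappa_+}$, and below $-b(\log j)^{1/3}$ with probability about $N^{-\kappa_-}$, where
\[
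\kappa_+=\tfrac43a^{3/2},\qquad \kappa_-=\tfrac1{12}b^3 .
\]
The two levels interact through Laguerre modes, with coefficients whose sum is $O(N/(m-n))$. A mode near the edge has mass of order $N^{-1/3}$ in the edge window. The interaction therefore has size $N^{2/3}/(m-n)$, which accounts for the correlation length $N^{2/3}$. This count calls only for upper bounds on the modes, and their limiting shape plays no part.

\subsection*{Relation to previous work and proof strategy}
Tail decorrelation for the GUE minor process goes back to Paquette and Zeitouni \cite{PZ}. It was later treated by last-passage geometry in \cite{BBBKminor}, for Wigner minors in \cite{BCEHK}, and for the $\beta$-corner process by a coupling in \cite{BaoXu}. Wishart minor kernels in fixed orientation appear in \cite{FN,AvMW}.

The closest work is \cite{Yang}. The theorem and the form of the kernel are due to Yang. We also keep two devices from that paper: summing trace norms mode by mode, and factoring the gap determinant by a Schur complement. No result of \cite{Yang} is assumed, and the rest of its argument is replaced as follows.

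\emph{The kernel.} The derivation in \cite{Yang} passes through interlacing densities, virtual particles, a Hankel inversion and separate orientation cases. We instead identify the multivariate Laguerre polynomials as Wick-ordered Schur polynomials, so that conditioning on a corner acts on them diagonally (Lemma~\ref{lem:corner}). The relation of these polynomials to Wiener chaos is known; see \cite{Not} for real matrices, and \cite{KS} for their behavior under related corner operators. The concluding row operation is a form of the usual Eynard--Mehta algebra \cite{BR}.

\emph{The modes.} The Airy approximations in \cite{Yang} start from \cite{EK} and are extended by differential equations. We use a single Chernoff bound (Lemma~\ref{lem:mode}). It rests on a classical Laplace transform of the kind used by Haagerup and Thorbj\o rnsen \cite{HT}. Our choice of tilt imitates the moment identity for last-passage percolation in \cite{EJS}.

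\emph{The resolvent.} In \cite{Yang} it is bounded by an operator comparison with the Airy kernel, together with Bothner's eigenvalue asymptotics \cite{Bothner}. We prove a restricted-range inequality directly at finite size (Lemma~\ref{lem:gap}). The proof combines the outer-function method for weighted polynomials \cite{MS,LL} with the semicircle argument of Fej\'er and Riesz \cite{FR}.

\emph{The probabilities.} Passing to complements, as in \cite[Section~2.2]{PZ}, lets one determinant identity serve both tails. The wall estimate follows from log-concavity of the law of $\Lambda_j$, a consequence of Pr\'ekopa's theorem recorded in \cite[Theorem~7]{BKM}.

Apart from classical facts, our only input is the one-matrix tail estimate of \cite{BBBK}, stated in Proposition~\ref{prop:tails}. It is also the source of the marginals in \cite{Yang}. Parts (iii)--(v) below and the lower-tail half of (ii) do not depend on it.

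\subsection*{Main result}
For integers $0\leq r\leq s$ and $x>0$, let
\[
\phi_{r,s}(x)=\sqrt{r!/s!}\;\ee^{-x/2}x^{(s-r)/2}L_r^{(s-r)}(x).
\]
Suppose a rectangle with sorted dimensions $(p,q)$ is contained in one with sorted dimensions $(P,Q)$, so that $p\leq P$ and $q\leq Q$. For integers $\ell$, put
\begin{gather*}
\varphi_\ell=\phi_{p-\ell,q-\ell}\quad(\ell\leq p),\qquad
\psi_\ell=\phi_{P-\ell,Q-\ell}\quad(\ell\leq P),\\
d_\ell=\sqrt{\frac{(P-\ell)!\,(Q-\ell)!\,p!\,q!}{(p-\ell)!\,(q-\ell)!\,P!\,Q!}}\quad(\ell\leq p),\\
H=(P-p)+(Q-q),\qquad \rho=\frac12\Bigl(\frac{P-p}p+\frac{Q-q}q\Bigr).
\end{gather*}
With index $0$ for the smaller rectangle and $1$ for the larger, define
\begin{equation}\label{eq:kernel}
\begin{aligned}
\hK_{00}(x,y)&=\sum_{\ell=1}^p\varphi_\ell(x)\varphi_\ell(y),&
\hK_{01}(x,y)&=-\sum_{\ell\leq0}d_\ell^{-1}\varphi_\ell(x)\psi_\ell(y),\\
\hK_{10}(x,y)&=\sum_{\ell=1}^pd_\ell\psi_\ell(x)\varphi_\ell(y),&
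\hK_{11}(x,y)&=\sum_{\ell=1}^P\psi_\ell(x)\psi_\ell(y).
\end{aligned}
\end{equation}

\begin{thm}[Finite-$N$ product-scale decorrelation]\label{thm:main}
Let $(M_j)$ be nondecreasing positive integers with $M_j/j\to\gamma\in(0,\infty)$. Fix $a,b>0$, $0<\epsilon<1/3$, and positive constants $H_{\mathrm{shift}}$ and $D_{\mathrm{wall}}$. Let $\chi_j$ stand throughout for either $\overline\chi_j$ or $\chi_j^{\mathrm{proj}}$. For deterministic shifts with $\abs{h_{j,\pm}}\leq H_{\mathrm{shift}}$, set
\begin{align*}
E_j^+&=\{\chi_j\geq a(\log j)^{2/3}+h_{j,+}\},& u_j^+&=\Prob(E_j^+),\\
G_j^-&=\{\chi_j\leq -b(\log j)^{1/3}+h_{j,-}\},& u_j^-&=\Prob(G_j^-).
\end{align*}
Let $\tau_j^\pm$ be the corresponding thresholds for $\Lambda_j$, and let $J_j^\pm=(\tau_j^\pm,\infty)$. The following hold as $N\to\infty$, uniformly in the shifts and in integers $j,n,m\in[N,2N]$ with $m-n\geq N^{2/3+\epsilon}$.
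\begin{enumerate}
\item[(i)] The marginals satisfy $u_j^\pm=N^{-\kappa_\pm+o(1)}$.

\item[(ii)] The pair probabilities satisfy
\[
\left|\frac{\Prob(E_n^+\cap E_m^+)}{u_n^+u_m^+}-1\right|
+\left|\frac{\Prob(G_n^-\cap G_m^-)}{u_n^-u_m^-}-1\right|
\leq N^{-2\epsilon+o(1)}.
\]

\item[(iii)] Take $(p,q)=(p_n,q_n)$ and $(P,Q)=(p_m,q_m)$. Then
\[
H=(m-n)+(M_m-M_n)\geq N^{2/3+\epsilon},\qquad \rho\geq cN^{-1/3+\epsilon},
\]
with $c>0$ depending only on $\gamma$. The squared singular values of $X^{(n)}$ and $X^{(m)}$ form a two-level determinantal process with kernel \eqref{eq:kernel}, whatever the orientations of the two rectangles.

\item[(iv)] Let $T_{10}^\pm=\ind_{J_m^\pm}\hK_{10}\ind_{J_n^\pm}$ and $T_{01}^\pm=\ind_{J_n^\pm}\hK_{01}\ind_{J_m^\pm}$. In trace norm, and hence in Hilbert--Schmidt and operator norm,
\begin{align*}
\norm{T_{10}^+}_1+\norm{T_{01}^+}_1&\leq N^{-\kappa_+-\epsilon+o(1)},\\
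\norm{T_{10}^-}_1+\norm{T_{01}^-}_1&\leq N^{-\epsilon+o(1)}.
\end{align*}

\item[(v)] The operators $A_n^\pm=I-\hK_{00}|_{J_n^\pm}$ and $D_m^\pm=I-\hK_{11}|_{J_m^\pm}$ are invertible, and
\[
\norm{(A_n^\pm)^{-1}}_{\op}+\norm{(D_m^\pm)^{-1}}_{\op}\leq N^{o(1)}.
\]
The operators $R^\pm=(D_m^\pm)^{-1}T_{10}^\pm(A_n^\pm)^{-1}T_{01}^\pm$ satisfy
\[
\norm{R^+}_1\leq N^{-2\kappa_+-2\epsilon+o(1)},\qquad
\norm{R^-}_1\leq N^{-2\epsilon+o(1)}.
\]

\item[(vi)] Let $F_j(t)=\Prob(\chi_j\leq t)$. There is $C=C(D_{\mathrm{wall}})$ such that, simultaneously for all $t\geq-D_{\mathrm{wall}}(\log N)^{1/3}$ and all $\delta>0$,
\[
F_j(t+\delta)-F_j(t)\leq C\delta(\log N)F_j(t+\delta),\qquad
1\leq\frac{F_j(t+\delta)}{F_j(t)}\leq N^{C\delta}.
\]
If $\delta\leq N^{-\alpha_{\mathrm{wall}}}$ for a fixed $\alpha_{\mathrm{wall}}>0$, the ratio is therefore at most $1+N^{-\alpha_{\mathrm{wall}}+o(1)}$.
\end{enumerate}
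\end{thm}

This contains every clause of \cite[Theorem~1.1]{Yang}, with window constant $\eta_0=1$ and any $R_*>1$. The half-lines $J_j^+$ and $J_j^-$ are called $I_j^+$ and $B_j^-$ there. That theorem asserts the upper bounds in (ii) with error $o(1)$. It also assumes bounded increments $M_{j+1}-M_j$ and $\epsilon+\max(\kappa_+,\kappa_-)<1/3$, which our proof does not use.

Section~\ref{sec:kernel} derives the kernel. Section~\ref{sec:estimates} proves two one-level estimates and then the theorem. Appendix~\ref{app} verifies two standard facts.

\section{Gaussian corners and the determinantal kernel}\label{sec:kernel}

\emph{Goal.} We compute the joint spectral law of a Gaussian matrix and one of its corners. \emph{Obstacle.} The two spectra can have different sizes, and the orientation can change. \emph{Mechanism.} We characterize an orthogonal basis of spectral functions by two properties that mention neither size nor orientation and that survive conditioning. \emph{Output.} The Cauchy--Binet formula then yields \eqref{eq:kernel}.

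In this section $X$ is a standard complex Gaussian matrix with sorted dimensions $(P,Q)$, and $Y$ is a northwest corner of $X$ with sorted dimensions $(p,q)$.

\subsection{Conditioning on a corner}
We use three classical facts. First, for each integer $\alpha\geq0$, the functions $\phi_{k,k+\alpha}$, $k\geq0$, form an orthonormal basis of $L^2(0,\infty)$. Moreover $\phi_{k,k+\alpha}$ is $(-1)^k(k!(k+\alpha)!)^{-1/2}x^{\alpha/2}\ee^{-x/2}$ times a monic polynomial of degree $k$ \cite[Chapter~V]{Szego}.

Second, let $Z$ be a standard complex Gaussian matrix with sorted dimensions $(r,s)$. Its unordered squared singular values $x_1,\dots,x_r$ have density \cite[Chapter~3]{Forrester}
\begin{equation}\label{eq:lue}
\frac1{r!}\Bigl(\det[\phi_{r-i,s-i}(x_k)]_{i,k=1}^r\Bigr)^2
\ \propto\ \prod_{i<k}(x_i-x_k)^2\prod_ix_i^{s-r}\ee^{-x_i}.
\end{equation}

Third, consider the Schur polynomials $S_\lambda=\det[x_k^{r-i+\lambda_i}]/\det[x_k^{r-i}]$, indexed by partitions with at most $r$ parts. They are homogeneous of degree $\abs\lambda$ and form a basis of the symmetric polynomials. If we set $S_\lambda=0$ when $\lambda$ has more parts than there are variables, then appending zero variables never changes $S_\lambda$ \cite[Section~I.3]{Macdonald}. We write $S_\lambda(Z)$ for $S_\lambda(x_1,\dots,x_r)$.

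For $\lambda$ with at most $r$ parts, define
\[
e_\lambda(Z)=\frac{\det[\phi_{r-i+\lambda_i,\,s-i+\lambda_i}(x_k)]_{i,k=1}^r}{\det[\phi_{r-i,s-i}(x_k)]_{i,k=1}^r}.
\]
The numerators, divided by $\sqrt{r!}$, are an orthonormal basis of the antisymmetric functions in $L^2((0,\infty)^r)$. By \eqref{eq:lue}, the $e_\lambda(Z)$ are therefore an orthonormal basis of the square-integrable functions of the spectrum of $Z$. The weights cancel in the quotient, so $e_\lambda$ is a symmetric polynomial in the $x_k$. Reading off leading coefficients gives
\begin{equation}\label{eq:leading}
c_\lambda(r,s)\,e_\lambda=S_\lambda+\text{terms of lower degree},
\end{equation}
where
\[
c_\lambda(r,s)=(-1)^{\abs\lambda}\prod_{i=1}^r\sqrt{\frac{(r-i+\lambda_i)!\,(s-i+\lambda_i)!}{(r-i)!\,(s-i)!}}.
\]

\begin{lem}[Corner identity]\label{lem:corner}
Let $\lambda$ have at most $P$ parts. If it has at most $p$ parts, then
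\[
\E[e_\lambda(X)\mid Y]=\Bigl(\prod_{i=1}^p\frac{d_i}{d_{i-\lambda_i}}\Bigr)e_\lambda(Y).
\]
Otherwise $\E[e_\lambda(X)\mid Y]=0$.
\end{lem}

\begin{proof}
By a polynomial in $Z$ we mean a real polynomial in the real and imaginary parts of its entries. Since $\sum_kx_k^i=\Tr(ZZ^*)^i$, a homogeneous symmetric polynomial in the $x_k$ is a homogeneous polynomial in $Z$ of twice the degree.

Conversely, suppose a polynomial in $Z$ is invariant under $Z\mapsto UZV$ for all unitary $U,V$. By the singular value decomposition, it is determined by its restriction to real diagonal matrices. That restriction is symmetric and is even in each diagonal entry. So the polynomial is a symmetric polynomial in the $x_k$ of at most half the degree.

Put $\Pi(Z)=c_\lambda(r,s)e_\lambda(Z)$ if $\lambda$ has at most $r$ parts, and $\Pi(Z)=0$ otherwise. We claim that $\Pi(Z)$ is the only polynomial in $Z$ such that
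\begin{enumerate}
\item[(a)] $\Pi(Z)-S_\lambda(Z)$ has degree less than $2\abs\lambda$;
\item[(b)] $\E[\Pi(Z)g(Z)]=0$ for every polynomial $g$ of degree less than $2\abs\lambda$.
\end{enumerate}
Both properties are trivial if $\lambda$ has more than $r$ parts. Otherwise (a) is \eqref{eq:leading}. In (b) we may replace $g(Z)$ by the Haar average of $g(UZV)$, because $\Pi$ and the law of $Z$ are invariant. This average is a symmetric polynomial in the $x_k$ of degree less than $\abs\lambda$. By \eqref{eq:leading} it is a combination of the $e_\nu$ with $\abs\nu<\abs\lambda$, which proves (b). For uniqueness, note that the difference of two solutions is orthogonal to itself.

Now $\E[\Pi(X)\mid Y]$ is a polynomial in $Y$. It satisfies (b), since a polynomial in $Y$ is also one in $X$. Integrating out the entries outside $Y$ lowers the degree of every monomial that involves them. The part of degree $2\abs\lambda$ is therefore obtained by setting those entries to zero in $S_\lambda(X)$, and this gives $S_\lambda(Y)$. So (a) holds too, and
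\[
\E[\Pi(X)\mid Y]=\Pi(Y).
\]
If $\lambda$ has at most $p$ parts, the definitions give $c_\lambda(p,q)/c_\lambda(P,Q)=\prod_{i=1}^pd_i/d_{i-\lambda_i}$. The lemma follows.
\end{proof}

\subsection{The two-level kernel}
Cancelling factorials gives
\[
d_\ell^2=\prod_{i=p+1}^P\Bigl(1-\frac\ell i\Bigr)\prod_{i=q+1}^Q\Bigl(1-\frac\ell i\Bigr).
\]
There are $H$ factors, and $i\leq Q$ in each. With $\omega_k=(1+k/Q)^{-H/2}$, it follows that
\begin{equation}\label{eq:damping}
d_\ell\leq\omega_\ell\quad(1\leq\ell\leq p),\qquad
d_\ell^{-1}\leq\omega_{\abs\ell}\quad(\ell\leq0).
\end{equation}

\begin{prop}[Two-level kernel]\label{prop:kernel}
Assume $H\geq3$. Let $x_1,\dots,x_p$ and $y_1,\dots,y_P$ be the squared singular values of $Y$ and $X$. For bounded measurable real functions $f,g$, acting by multiplication on $L^2(0,\infty)$,
\begin{equation}\label{eq:generating}
\E\Bigl[\prod_{i=1}^p(1+f(x_i))\prod_{i=1}^P(1+g(y_i))\Bigr]
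=\det\begin{pmatrix}I+\hK_{00}f&\hK_{01}g\\ \hK_{10}f&I+\hK_{11}g\end{pmatrix}.
\end{equation}
Thus the two-level process is determinantal with kernel \eqref{eq:kernel}.
\end{prop}

\begin{proof}
Let $W$ have kernel $\sum_{\ell\leq p}d_\ell^{-1}\varphi_\ell(x)\psi_\ell(y)$. By \eqref{eq:damping} this sum converges in trace norm. Orthonormality gives
\[
\hK_{00}=W\hK_{10},\qquad \hK_{01}=W\hK_{11}-W.
\]
In the determinant in \eqref{eq:generating}, subtract $W$ times the second row from the first. The first row becomes $(I,\,-W(1+g))$, so the determinant equals
\[
\det\bigl(I+\hK_{11}g+\hK_{10}fW(1+g)\bigr).
\]
The operator added to $I$ has range in the span of $\psi_1,\dots,\psi_P$. Hence this is the finite determinant
\begin{equation}\label{eq:finite}
\det\bigl[\langle\psi_i,(I+\hK_{10}fW)(1+g)\psi_j\rangle\bigr]_{i,j=1}^P=\det(\mathsf F\mathsf G).
\end{equation}
Here we have expanded in the basis $(\psi_k)_{k\leq P}$, with $\mathsf G_{kj}=\langle\psi_k,(1+g)\psi_j\rangle$ and
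\[
\mathsf F_{ik}=\langle\psi_i,(I+\hK_{10}fW)\psi_k\rangle=
\begin{cases}
d_i\langle\varphi_i,(1+f)\varphi_k\rangle d_k^{-1},&i,k\leq p,\\
\delta_{ik},&\text{otherwise}.
\end{cases}
\]

The rows of $\mathsf F$ and the columns of $\mathsf G$ are square summable, so the Cauchy--Binet formula applies to \eqref{eq:finite}. It sums over integers $k_1<\dots<k_P\leq P$. These are exactly the sequences $k_i=i-\lambda_i$ with $\lambda$ a partition having at most $P$ parts.

Call the two products on the left of \eqref{eq:generating} $\mathcal U$ and $\mathcal V$. We evaluate the minors by \eqref{eq:lue} and Andr\'eief's identity
\[
\frac1{r!}\int\det[f_i(x_k)]\det[g_j(x_k)]\dd x_1\cdots\dd x_r=\det[\langle f_i,g_j\rangle]_{i,j=1}^r.
\]
The minor of $\mathsf G$ indexed by $\lambda$ is $\E[\mathcal Ve_\lambda(X)]$. The rows $i>p$ of $\mathsf F$ are unit vectors, so its minor vanishes unless $k_i=i$ for all $i>p$. This means that $\lambda$ has at most $p$ parts, and in that case the minor is
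\[
\Bigl(\prod_{i=1}^p\frac{d_i}{d_{i-\lambda_i}}\Bigr)\E[\mathcal Ue_\lambda(Y)].
\]
In both cases it equals $\E[\mathcal Ue_\lambda(X)]$, by Lemma~\ref{lem:corner}. Since $\mathcal V$ is a bounded function of the spectrum of $X$, its expansion in the basis $e_\lambda(X)$ gives
\[
\det(\mathsf F\mathsf G)=\sum_\lambda\E[\mathcal Ue_\lambda(X)]\,\E[\mathcal Ve_\lambda(X)]=\E[\mathcal U\mathcal V].
\]
This proves \eqref{eq:generating}. Comparing its Fredholm series with the factorial-moment expansion of its left side identifies the correlation functions.
\end{proof}

\section{Laguerre estimates and Gaussian logarithmic tails}\label{sec:estimates}

\emph{Goal.} We show that the cross blocks have little effect on \eqref{eq:generating} at logarithmic walls. \emph{Obstacle.} The upper tail requires the exact constant $4/3$ in each mode. The lower tail requires inverting a nearly singular operator. \emph{Mechanism.} An exponential moment handles the first point and a contour integral handles the second. \emph{Output.} Together with the one-level tails, these bounds give Theorem~\ref{thm:main}.

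\subsection{Mode tails and the gap resolvent}
For integers $1\leq r\leq s$, abbreviate $\mu=\mu(r,s)$ and $\sigma=\sigma(r,s)$. Put
\[
\alpha=s-r,\qquad \mu_-=(\sqrt s-\sqrt r)^2,\qquad u=\sqrt{r/\mu},\qquad v=\sqrt{s/\mu}.
\]
Then
\begin{equation}\label{eq:uv}
u+v=1,\qquad \alpha=\mu(v-u),\qquad \mu_-=\mu(v-u)^2,\qquad \sigma^3=\frac{\mu}{uv}.
\end{equation}

\begin{lem}[Tail of one mode]\label{lem:mode}
Fix $0<c_0<C_0$. There is $C$ such that, for all large $N$, all integers $c_0N\leq r\leq s\leq C_0N$, all $1\leq\beta\leq\log N$ and all $t>-\mu/\sigma$,
\[
\int_{\mu+\sigma t}^\infty\phi_{r,s}(x)^2\dd x\leq CN^{-1/3}\exp\Bigl(\frac{\beta^3}{12}-\beta t\Bigr).
\]
\end{lem}

\begin{proof}
We use two standard facts, both verified in Appendix~\ref{app}. For $0<\theta<1$,
\begin{equation}\label{eq:laplace}
\int_0^\infty\ee^{\theta x}\phi_{r,s}(x)^2\dd x=(1-\theta)^{-r-s-1}\sum_{k=0}^r\binom rk\binom sk\theta^{2k}.
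\end{equation}
Also, every atom of a binomial law of variance $V>0$ is at most $V^{-1/2}$.

Take $\theta=\beta/\sigma$ and $z=(v-\theta/2)/(u-\theta/2)$. Here $\sigma\asymp N^{1/3}$, so $\theta\to0$, while $u,v,z\asymp1$. The weights $\binom rk(\theta z)^k(1+\theta z)^{-r}$ form a binomial law whose variance $r\theta z/(1+\theta z)^2$ is at least a constant times $N^{2/3}$. Writing $\theta^{2k}=(\theta z)^k(\theta/z)^k$, we obtain
\[
\sum_k\binom rk\binom sk\theta^{2k}\leq CN^{-1/3}(1+\theta z)^r(1+\theta/z)^s.
\]
Because $u+v=1$, our choice of $z$ gives
\[
\frac{1+\theta z}{1-\theta}=\frac{u+\theta/2}{u-\theta/2},\qquad
\frac{1+\theta/z}{1-\theta}=\frac{v+\theta/2}{v-\theta/2}.
\]
By Taylor's formula and \eqref{eq:uv},
\begin{align*}
r\log\frac{u+\theta/2}{u-\theta/2}+s\log\frac{v+\theta/2}{v-\theta/2}
&=\theta\Bigl(\frac ru+\frac sv\Bigr)+\frac{\theta^3}{12}\Bigl(\frac r{u^3}+\frac s{v^3}\Bigr)+O(N\theta^5)\\
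&=\theta\mu+\frac{\beta^3}{12}+o(1).
\end{align*}
So \eqref{eq:laplace} is at most $CN^{-1/3}\ee^{\theta\mu+\beta^3/12}$, and Markov's inequality finishes the proof.
\end{proof}

The next lemma says that a function in the range of a Laguerre projection must keep a definite part of its mass to the left of the wall.

\begin{lem}[Gap resolvent]\label{lem:gap}
Let $\mathcal P$ be the orthogonal projection onto the span of $\phi_{k,k+\alpha}$, $0\leq k<r$. For every $\tau>\mu_-$,
\[
\norm{(I-\mathcal P|_{(\tau,\infty)})^{-1}}_{\op}\leq1+\ee^{\Theta_*},
\qquad
\Theta_*=\frac{(\mu-\tau)_+^{3/2}}{(\tau-\mu_-)^{1/2}}.
\]
\end{lem}

\begin{proof}
It suffices to prove that
\begin{equation}\label{eq:range}
\int_\tau^\infty f^2\leq\ee^{\Theta_*}\int_0^\tau f^2
\end{equation}
for $f(x)=g(x)x^{\alpha/2}\ee^{-x/2}$, where $g$ is any real polynomial of degree less than $r$. Indeed, \eqref{eq:range} gives
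\[
\norm{\mathcal P|_{(\tau,\infty)}}_{\op}=\norm{\mathcal P\ind_{(\tau,\infty)}\mathcal P}_{\op}\leq\frac{\ee^{\Theta_*}}{1+\ee^{\Theta_*}},
\]
and the Neumann series then gives the lemma.

Define
\begin{align*}
x(z)&=\tau(v+uz)(v+u/z)=\tau\bigl(u^2+v^2+uv(z+1/z)\bigr),\\
\Gamma(z)&=z^{2r}g(x(z))^2x'(z)\,\bigl[\tau(v+uz)^2\bigr]^\alpha\ee^{-\tau(u^2+v^2+2uvz)}.
\end{align*}
Both $z^{r-1}g(x(z))$ and $z^2x'(z)=\tau uv(z^2-1)$ are real polynomials. Hence $\Gamma$ is entire, and $\Gamma\leq0$ on $[-1,1]$.

On the unit circle,
\[
x(z)=\tau\abs{v+uz}^2=\tau(u^2+v^2+2uv\operatorname{Re}z),
\]
so $\abs{\Gamma(z)}=f(x(z))^2\abs{x'(z)}$ there. The map $x$ sends the upper semicircle $\mathcal C$ injectively into $[0,\tau]$. Cauchy's theorem therefore gives
\begin{equation}\label{eq:cauchy}
\int_0^1\abs{\Gamma(z)}\dd z\leq\Bigl|\int_{-1}^1\Gamma(z)\dd z\Bigr|
=\Bigl|\int_{\mathcal C}\Gamma(z)\dd z\Bigr|\leq\int_0^\tau f^2.
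\end{equation}

The map $x$ also sends $(0,1)$ bijectively onto $(\tau,\infty)$. For $z=\ee^{-y}$ with $y>0$, we have $f(x(z))^2\abs{x'(z)}=\abs{\Gamma(z)}\ee^{\Theta(y)}$, where
\[
\Theta(y)=2ry+\alpha\log\frac{v+u\ee^y}{v+u\ee^{-y}}-2\tau uv\sinh y.
\]
In view of \eqref{eq:cauchy}, it remains to show that $\Theta(y)\leq\Theta_*$.

Put $\zeta=2uv(\cosh y-1)$, so that $\zeta\geq uvy^2$. The logarithm in $\Theta$ has derivative
\[
\frac{2u+\zeta}{1+\zeta}=2u+(v-u)\frac{\zeta}{1+\zeta}.
\]
By \eqref{eq:uv}, $2r+2u\alpha=2\mu uv$ and $\alpha(v-u)=\mu_-$. Hence
\[
\Theta'(y)=2uv(\mu-\tau)+\frac{\mu_-\zeta}{1+\zeta}-\tau\zeta
\leq uv\bigl[2(\mu-\tau)_+-(\tau-\mu_-)y^2\bigr].
\]
The positive part of the right side has integral $\frac{4\sqrt2}3uv\,\Theta_*$ over $y>0$. Since $\Theta(0)=0$ and $uv\leq1/4$, we conclude that $\Theta(y)\leq\Theta_*$.
\end{proof}

\subsection{Gaussian logarithmic tails}
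The following is the complex case of \cite[Theorems~1.1(ii), 1.3(ii), 1.4(ii) and~1.5(ii)]{BBBK}, on a range common to the four statements.

\begin{prop}[One-level tails \cite{BBBK}]\label{prop:tails}
For every $M>1$ and every sufficiently small $\eta>0$, there are $r_0$ and $t_0$ with the following property. Let $\Lambda$ be the largest squared singular value of a standard complex Gaussian matrix with sorted dimensions $r_0\leq r\leq s\leq Mr$. Then, for $t_0\leq t\leq r^{1/10}$,
\begin{align*}
\ee^{-\frac43(1+\eta)t^{3/2}}&\leq\Prob(\Lambda\geq\mu+\sigma t)\leq\ee^{-\frac43(1-\eta)t^{3/2}},\\
\ee^{-\frac1{12}(1+\eta)t^3}&\leq\Prob(\Lambda\leq\mu-\sigma t)\leq\ee^{-\frac1{12}(1-\eta)t^3}.
\end{align*}
\end{prop}

\subsection{Two-time decorrelation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Throughout, $N$ is large. All constants and error terms are uniform in $j,n,m$ and the shifts.

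\smallskip
\noindent\textbf{Step 1. Geometry and marginals.}
Put $L=\lfloor N^{1/3}\rfloor$, $c_0=\frac12\min(1,\gamma)$ and $C_0=4\max(1,\gamma)$. For real $\abs\ell\leq L$, both $p_j-\ell$ and $q_j-\ell$ lie in $[c_0N,C_0N]$. Write $\mu_{j,\ell}=\mu(p_j-\ell,q_j-\ell)$ and $\sigma_{j,\ell}=\sigma(p_j-\ell,q_j-\ell)$. In this region the partial derivatives of $\mu$ are $O(1)$ and those of $\log\sigma$ are $O(1/N)$. Therefore
\[
\mu_{j,\ell}=\mu_{j,0}+O(N^{1/3}),\qquad
\sigma_{j,\ell}=\sigma_{j,0}\bigl(1+O(N^{-2/3})\bigr)\asymp N^{1/3}.
\]
The two normalizations of $\chi_j$ correspond to $\ell=-\frac12$ and $\ell=0$. For either one, the wall coordinates $t_{j,\ell}^\pm=(\tau_j^\pm-\mu_{j,\ell})/\sigma_{j,\ell}$ thus satisfy
\begin{equation}\label{eq:walls}
t_{j,\ell}^+=a(\log N)^{2/3}+O(1),\qquad
t_{j,\ell}^-=-b(\log N)^{1/3}+O(1),
\end{equation}
uniformly for $\abs\ell\leq L$. Taking $\ell=0$ and applying Proposition~\ref{prop:tails} with arbitrarily small $\eta$ proves (i).

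Since $p_j+q_j=M_j+j$, we have $H=(m-n)+(M_m-M_n)\geq N^{2/3+\epsilon}$. Also $\rho\geq H/(2C_0N)$. Proposition~\ref{prop:kernel} gives the rest of (iii).

\smallskip
\noindent\textbf{Step 2. Cross blocks.}
Let $\ell$ be an integer with $\abs\ell\leq L$. Apply Lemma~\ref{lem:mode} with $\beta=2(t_{j,\ell}^+)^{1/2}$ at the upper wall and with $\beta=1$ at the lower wall. By \eqref{eq:walls},
\begin{equation}\label{eq:modes}
\begin{aligned}
\norm{\ind_{J_j^+}\phi_{p_j-\ell,q_j-\ell}}_2^2&\leq CN^{-1/3}\ee^{-\frac43(t_{j,\ell}^+)^{3/2}}=N^{-1/3-\kappa_++o(1)},\\
\norm{\ind_{J_j^-}\phi_{p_j-\ell,q_j-\ell}}_2^2&\leq CN^{-1/3}\ee^{-t_{j,\ell}^-}=N^{-1/3+o(1)}.
\end{aligned}
\end{equation}
Comparison with an integral gives, for some $c'>0$,
\begin{gather*}
\sum_{k\geq0}\omega_k\leq1+\frac{2Q}{H-2}\leq CN^{1/3-\epsilon},\\
\sum_{k>L}\omega_k\leq\frac{2Q}{H-2}\Bigl(1+\frac LQ\Bigr)^{1-H/2}\leq\ee^{-c'N^\epsilon}.
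\end{gather*}
A rank-one operator has trace norm equal to the product of the norms of its two factors. Hence \eqref{eq:kernel} and \eqref{eq:damping} give
\[
\norm{T_{10}^\pm}_1+\norm{T_{01}^\pm}_1
\leq\sum_{\ell\leq p}\omega_{\abs\ell}\,\norm{\ind_{J_n^\pm}\varphi_\ell}_2\,\norm{\ind_{J_m^\pm}\psi_\ell}_2.
\]
Use \eqref{eq:modes} for $\abs\ell\leq L$, and bound both norms by $1$ for $\abs\ell>L$. This proves (iv).

\smallskip
\noindent\textbf{Step 3. Resolvents.}
Apply Lemma~\ref{lem:gap} with $(r,s)=(p_j,q_j)$ and $\tau=\tau_j^\pm$. Since $\mu-\mu_-=4\sqrt{p_jq_j}$, equation \eqref{eq:walls} gives
\[
\tau-\mu_-\asymp N,\qquad (\mu-\tau)_+\leq C(N\log N)^{1/3}.
\]
So $\Theta_*\leq C\sqrt{\log N}$, and each inverse in (v) has norm at most $1+\ee^{C\sqrt{\log N}}=N^{o(1)}$. The bounds on $R^\pm$ now follow from (iv).

\smallskip
\noindent\textbf{Step 4. Pair probabilities.}
Let $\Omega_j^\pm=\{\Lambda_j\leq\tau_j^\pm\}$. In \eqref{eq:generating} take $f=-\ind_{J_n^\pm}$ and $g=-\ind_{J_m^\pm}$. A Schur complement gives
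\[
\Prob(\Omega_n^\pm\cap\Omega_m^\pm)
=\det\begin{pmatrix}A_n^\pm&-T_{01}^\pm\\-T_{10}^\pm&D_m^\pm\end{pmatrix}
=\det(A_n^\pm)\det(D_m^\pm)\det(I-R^\pm).
\]
Taking $g=0$ or $f=0$ instead identifies the first two factors as $\Prob(\Omega_n^\pm)$ and $\Prob(\Omega_m^\pm)$. The $k$th term in the series for $\det(I-R)$ has modulus at most $\norm R_1^k/k!$ \cite[Chapter~3]{Simon}. Since $\norm{R^\pm}_1\leq1$, we obtain
\begin{equation}\label{eq:cov}
\bigl|\Prob(\Omega_n^\pm\cap\Omega_m^\pm)-\Prob(\Omega_n^\pm)\Prob(\Omega_m^\pm)\bigr|
\leq2\norm{R^\pm}_1\,\Prob(\Omega_n^\pm)\Prob(\Omega_m^\pm).
\end{equation}
As $\Omega_j^-=G_j^-$, this and (v) prove the lower-tail half of (ii).

Up to a null set, $E_j^+$ is the complement of $\Omega_j^+$. Complementing two events leaves their covariance unchanged. Thus \eqref{eq:cov}, (v) and (i) give
\[
\abs{\Prob(E_n^+\cap E_m^+)-u_n^+u_m^+}\leq N^{-2\kappa_+-2\epsilon+o(1)}=N^{-2\epsilon+o(1)}u_n^+u_m^+,
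\]
which is the other half.

\smallskip
\noindent\textbf{Step 5. Lower walls.}
Let $r=p_j$. The density \eqref{eq:lue} is log-concave on the chamber $x_1>\dots>x_r>0$. Its product with $\ind_{\{x_1\leq\tau\}}$ is therefore jointly log-concave in $(x,\tau)$. By Pr\'ekopa's theorem \cite{Prekopa}, integrating out some variables of a log-concave function leaves a log-concave function. Hence $\log F_j$ is concave.

Part (i), applied with $b=D_{\mathrm{wall}}$ and shift $-1$, gives $F_j(t-1)\geq N^{-C}$ for all $t\geq-D_{\mathrm{wall}}(\log N)^{1/3}$, with $C=1+D_{\mathrm{wall}}^3/12$. Comparing the slopes of $\log F_j$ on $[t-1,t]$ and $[t,t+\delta]$, we find
\[
0\leq\log\frac{F_j(t+\delta)}{F_j(t)}\leq\delta\log\frac{F_j(t)}{F_j(t-1)}\leq C\delta\log N.
\]
This is the ratio bound in (vi). The difference bound follows from $1-\ee^{-y}\leq y$.
\end{proof}

\appendix

\section{Standard Laguerre and binomial estimates}\label{app}

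\begin{proof}[Proof of \eqref{eq:laplace}]
Recall that $L_r^{(\alpha)}(y)=\sum_{i=0}^r\binom{s}{r-i}(-y)^i/i!$, where $s=r+\alpha$. Comparing coefficients of $y^i$, and using $\binom sk\binom{s-k}{r-i-k}=\binom s{r-i}\binom{r-i}k$, gives the multiplication formula
\[
L_r^{(\alpha)}(wy)=\sum_{k=0}^r\binom skw^{r-k}(1-w)^kL_{r-k}^{(\alpha)}(y).
\]
Substitute $x=wy$ in the integral, with $w=1/(1-\theta)$, so that $(1-w)/w=-\theta$. By orthogonality the integral equals
\[
w^{\alpha+1+2r}\,\frac{r!}{s!}\sum_{k=0}^r\binom sk^2\theta^{2k}\frac{(s-k)!}{(r-k)!}
=w^{r+s+1}\sum_{k=0}^r\binom rk\binom sk\theta^{2k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the binomial bound]
The characteristic function of a binomial law with $r$ trials and variance $V$ has modulus
\[
\bigl(1-4(V/r)\sin^2(y/2)\bigr)^{r/2}\leq\ee^{-2Vy^2/\pi^2},\qquad \abs y\leq\pi.
\]
By Fourier inversion, every atom is at most $\sqrt{\pi/(8V)}\leq V^{-1/2}$.
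\end{proof}

\end{document}
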